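\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[a4paper,total={6in,9in}]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Nb}{\mathcal{N}_\epsilon}
\newcommand{\bM}{\bar M}

\title{Pointwise minimax robustness of deep regression networks\\ sampled with $\beta$-divergence losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classical robust statistics gives the exact worst-case bias of an estimator under a given proportion of gross errors. For regression neural networks (NNs), whose contamination may change arbitrarily from one input to the next, existing guarantees are infinitesimal, qualitative, or averaged over the inputs. We prove that the exact theory carries over to a sufficiently deep network whose weights are drawn from a Gibbs distribution. For every bounded Lipschitz loss, such a network inherits the maximum bias of the corresponding one-sample M-functional, input by input. The exceptional inputs have mass of order $S/n$, up to depth and logarithmic factors, where $S$ is the size of a network representing the \emph{uncontaminated} signal. With a Laplace $\beta$-divergence loss, one estimator attains Huber's minimax bias at every contamination level below $1/2$, is unbiased by distant outliers, and leaves a remainder at the clean-data minimax rate up to logarithms. It needs no knowledge of the contamination level, the noise law or the smoothness. Matching lower bounds are given. In contrast, minimizing the loss over any fixed ReLU architecture can produce arbitrarily large errors on a fraction of the inputs that does not depend on the architecture, even with infinite data.
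\end{abstract}

\section{Introduction}

Deep NNs estimate regression functions with compositional structure at rates that do not deteriorate with the input dimension \citep{sh}. Least squares training is sensitive to outliers, and \citet{gj} proposed replacing it by minimization of the $\beta$-divergence, or density power divergence (DPD), of \citet{bhhj}. They call the method rRNet and study it when the response at each input $x$ comes, with probability $\epsilon$, from a contaminating law $K_x$. At the population level they report bounded influence functions and a 50\% breakdown point.\footnote{We use neither result. The breakdown argument treats every diverging fit as asymptotically disjoint from the contamination, which is not true of a fit that follows the outliers.} These notions concern $\epsilon\to0$ and outliers escaping to infinity. They leave open the practical question: with $n$ observations and a given $\epsilon$, how wrong can the fitted network be at a given input?

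Without covariates, the answer is classical. Each M-functional has a maximum bias curve, and for symmetric unimodal noise $\xi$ the lowest possible curve is that of the median \citep{huber}:
\begin{equation}\label{huber}
b(\epsilon)=H^{-1}\Big(\frac{\epsilon}{1-\epsilon}\Big),\qquad H(v)=\Pr(|\xi|\le v).
\end{equation}
Much less is known for NNs. Rates under heavy tails or contamination are available in $L_2$, excess risk or Hellinger distance \citep{shen,chen,fgz,dlx}. Minimax rates under contamination are known, up to constants, for local medians and regression depth on smoothness classes \citep{du,gao}, and for star-shaped classes under a stronger adversary \citep{ln}. An $L_2$ error of order $\epsilon$, however, allows a fraction $\epsilon^2$ of the predictions to be badly wrong however large $n$ is.

The obstacle is that $K_x$ is unrestricted. The pointwise minimizer of the contaminated risk is close to the true regression function $\mu_*$, but it is an arbitrary measurable function and cannot be learned. A network of limited size can gain a little on most inputs by following it, and pay for this by abandoning the other inputs. A network of unlimited size can become as complex as the sample, so that uniform convergence is of no use. Local averaging avoids both problems but suffers from the curse of dimensionality.

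In this article we remove the obstacle by sampling a deep network instead of optimizing it. We call the result the \emph{tempered rRNet}. It is one draw from a tempered version of the DPD posterior of \citet{gb}. For a Gaussian prior, its law is the equilibrium of noisy gradient flow with weight decay. Our first main result (Theorem~\ref{transfer}) transfers the one-sample maximum bias of any bounded Lipschitz loss to the network. The second (Theorem~\ref{opt}) gives a DPD loss for which
\[
|\hat\mu(x)-\mu_*(x)|\le(1+o(1))\,b(\epsilon)+r_n(x)\qquad\text{for every }\epsilon<1/2,
\]
where the $L_2$ norm of $r_n$ is the \emph{clean-data} minimax rate up to logarithms. The design is arbitrary. To our knowledge this is the first exact maximum bias theory for NN regression.

The closest work lies outside the literature on robust NNs. \citet{ckmy} obtain nearly optimal $L_2$ error for distribution-free linear and kernel regression, in polynomial time and with adaptively chosen outlier values. For misspecified regression over a finite class, \citet{ack} confine the error to a constant multiple of the misspecification outside a small set, using a filtered min--max criterion. For finite outcome spaces, \citet{ak} construct a prediction market whose online forecasts approach a convex set of laws; this is the nearest analogue of our Example~\ref{hist}. All three design special algorithms. Our proofs start instead from the observation of \citet{bghkn} that NNs are closed under post-processing, which they use to study the multicalibration of population minimizers. We combine it with the differential privacy of Gibbs distributions \citep{mt,jgh} and the principle that privacy controls overfitting \citep{dwork}. The new ingredient is a finite-sample inequality that charges only for the complexity of the post-processing, and in which the privacy cost is that of the \emph{post-processed} network. The latter feature gives the exact constant in \eqref{huber} and the clean rate together.

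Section~\ref{setup} defines the model and the estimator, and Section~\ref{post} presents the inequality. Sections~\ref{general} and~\ref{optimal} contain the two main results. Section~\ref{lower} gives lower bounds and shows that loss minimization fails. We conclude in Section~\ref{concl}. Proofs are collected in Appendix~\ref{pf}.

\section{The tempered rRNet: Robust learning by sampling}\label{setup}

\subsection{Model setup and notation}

Let $(X_i,Y_i)$, $i\le n$, be independent, with $X_i\in\X=[0,1]^p$ and $Y_i$ in a measurable space $\Y$. Let $P$ be the average of the laws of the $X_i$. It is the empirical distribution of the inputs for a fixed design, and the law of a new input for an IID design. Given a parametric family $\{F_\vartheta\}$ on $\Y$, write
\[
\Nb(\vartheta)=\{(1-\epsilon)F_\vartheta+\epsilon K:\ K\text{ a probability measure on }\Y\}.
\]
The target is a measurable function $\vartheta_*(x)$, related to the data as follows.
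\begin{itemize}
\item[(A0)] The law $G_x$ of $Y_i$ given $X_i=x$ is within total variation distance $\omega(x)$ of $(1-\epsilon)F_{\vartheta_*(x)}+\epsilon K_x$, for arbitrary laws $K_x$ and a measurable $\omega$. After the sample is drawn, an adversary may inspect it and replace up to $m$ pairs by arbitrary ones.
\end{itemize}
The case $\omega=0$, $m=0$ is the contamination model of \citet{gj}. The function $\omega$ allows regions where that model fails, and $m$ allows adversarial leverage points. We write $|\cdot|$ for the maximum norm of a vector, $\|\cdot\|_\nu$ for the norm of $L_\nu(P)$, $v_+=\max(v,0)$ and $u\wedge v=\min(u,v)$.

\subsection{The architecture and the learning rule}

We use a network of width $M$ and depth $N$ that feeds the input to every layer and has the capped ReLU activation $\phi(v)=1\wedge v_+$:
\begin{equation}\label{net}
z_0=0,\qquad z_l=\phi(W_lz_{l-1}+U_lx+b_l)\in[0,1]^M,\quad l=1,\dots,N.
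\end{equation}
Its output $a_\theta(x)\in[0,1]^k$ consists of the first $k$ coordinates of $z_N$, and $\theta$ collects the weights (biases included). Let $\bM=M+p+1$ be the fan-in. Under the prior $\pi$ the weights are IID, with one of two standard laws. The \emph{dense} prior uses $N(0,1/\bM)$. The \emph{sparse} prior uses $N(0,1)$ with probability $\bM^{-2}$, and zero otherwise.

Given a loss $\ell$ and the observed pairs $(x_i,y_i)$, the tempered rRNet is $\hat a=a_{\hat\theta}$, where
\begin{equation}\label{gibbs}
\hat\theta\ \text{ is drawn from the law proportional to }\ \exp\Big\{-\lambda\sum_{i=1}^n\ell(a_\theta(x_i),y_i)\Big\}\pi(d\theta).
\end{equation}
For the dense prior, this is the invariant law of the Langevin diffusion for the training loss with weight decay. Probabilities below refer to both the sample and the draw. We assume throughout that (A0) and the following condition hold.
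\begin{itemize}
\item[(N0)] The loss $\ell:[0,1]^k\times\Y\to[0,1]$ is measurable and $L$-Lipschitz in its first argument, with $L\ge1$. Also $0<\lambda\le1/2$ and $N\ge3\lambda n+3\log(nLM)$.
\end{itemize}
There is no upper limit on $N$, and $N$ appears in none of our bounds. They depend instead on an ordinary ReLU multilayer perceptron (MLP) $g$ approximating $\vartheta_*$, which the estimator does not need to know. If $g$ has $D$ affine layers and $S$ nonzero weights, all bounded by $W\ge1$, we put
\begin{equation}\label{cx}
\Lambda(g)=D\log^2(2n\bM WL)\times\begin{cases}\bM^2D&\text{for the dense prior,}\\ S+D&\text{for the sparse prior.}\end{cases}
\end{equation}

\section{Stability of the tempered rRNet under post-processing}\label{post}

A \emph{post-processor} is a map $T:\X\times[0,1]^k\to[0,1]^k$ obtained as follows. Run \eqref{net} for $D$ layers from $z_0=(a,0)$ with the plain ReLU activation, and cap the first $k$ coordinates of $z_D$ at one. Define $\Lambda(T)$ by \eqref{cx}. The first lemma says that appending $T$ to all networks at once cannot greatly increase the normalizing constant in \eqref{gibbs}. This is where depth is used.

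\begin{lemma}\label{closure}
There is an absolute constant $C_0$ such that, for every post-processor $T$ and all points $(x_i,y_i)\in\X\times\Y$,
\[
\int e^{-\lambda\sum_i\ell(T(x_i,a_\theta(x_i)),\,y_i)}\pi(d\theta)\le e^{C_0k\Lambda(T)}\int e^{-\lambda\sum_i\ell(a_\theta(x_i),\,y_i)}\pi(d\theta).
\]
\end{lemma}

The next result turns this property into a statement about the population risk of the sampled network. Write $\ell_\theta(x,y)=\ell(a_\theta(x),y)$, and think of $\tilde\ell_\theta$ as the loss after post-processing.

\begin{theorem}[Post-processing inequality]\label{key}
Let $\tilde\ell_\theta(x,y)\in[0,1]$ be jointly measurable. Suppose that, for constants $\Lambda$ and $\tau\le1$,
\begin{itemize}
\item[(i)] $\int e^{-\lambda\sum_i\tilde\ell_\theta(x_i,y_i)}\pi(d\theta)\le e^{\Lambda}\int e^{-\lambda\sum_i\ell_\theta(x_i,y_i)}\pi(d\theta)$ for all points $(x_i,y_i)\in\X\times\Y$;
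\item[(ii)] $|\tilde\ell_\theta-\tilde\ell_{\theta'}|\le\tau$ on $\X\times\Y$ for all $\theta,\theta'$.
\end{itemize}
Put $\Delta_\theta=\ell_\theta-\tilde\ell_\theta$ and
\[
\mathcal R(\theta)=\int\mathcal R_x(\theta)P(dx),\qquad \mathcal R_x(\theta)=\int\big(\Delta_\theta-\lambda\Delta_\theta^2-8\lambda\tau|\Delta_\theta|\big)(x,y)\,G_x(dy).
\]
Then $\E e^{\lambda n\mathcal R(\hat\theta)}\le e^{\Lambda+2\lambda m}$. Hence, for $\zeta>0$, with probability at least $1-e^{-\zeta}$,
\[
\mathcal R(\hat\theta)\le\frac{\Lambda+\zeta}{\lambda n}+\frac{2m}{n},
\]
and the same bound with $\zeta=0$ holds for $\E\mathcal R(\hat\theta)$.
\end{theorem}

When $\tau=0$, the network is compared with one fixed function, and this is the usual PAC-Bayes oracle inequality \citep{zhang,st}. When $\tau>0$, it is compared with a corrected version of itself. The correction can leave the network unchanged wherever its prediction is acceptable. Gains made on those inputs then cancel, and cannot offset errors elsewhere.

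\section{General robustness guarantees: Maximum bias}\label{general}

In this section $\vartheta\in[0,1]^q$ and $\mathrm{TV}(F_\vartheta,F_{\vartheta'})\le L|\vartheta-\vartheta'|$. Other boxes of parameters or outputs are handled by rescaling. Define
\[
\Gamma(a,\vartheta)=\inf_{Q\in\Nb(\vartheta)}\ \sup_{a'\in[0,1]^k}\int\{\ell(a,y)-\ell(a',y)\}\,Q(dy).
\]
This quantity belongs to the one-sample problem and involves no covariates or networks. It is small exactly when some contamination of $F_\vartheta$ makes $a$ nearly optimal.

\begin{theorem}[Transfer principle]\label{transfer}
Let $\gamma\in(0,1)$ and $\lambda\le\gamma/72$. There is a constant $C=C(k,q,L,\gamma)$ such that, for every ReLU MLP $g:\X\to[0,1]^q$ of width at most $M-C$, with probability at least $1-e^{-\zeta}$,
\begin{equation}\label{tb}
P\{\Gamma(\hat a,\vartheta_*)>\gamma\}\le\frac{16}{\gamma}\Big[P\Big\{|g-\vartheta_*|>\frac{\gamma}{20L}\Big\}+P\Big\{\omega>\frac\gamma8\Big\}+\frac mn+\frac{C\Lambda(g)+\zeta}{\lambda n}\Big].
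\end{equation}
\end{theorem}

The right side involves neither $\epsilon$ nor the laws $K_x$. If $\vartheta_*$ is itself such a network and $\omega=m=0$, it is of order $\Lambda(\vartheta_*)/n$. In classical terms the theorem reads as follows.

\begin{corollary}\label{maxbias}
Suppose also that $\Y$ is a compact metric space, such as $[-\infty,\infty]$, and that $\ell$ is continuous. For a continuous discrepancy $d(a,\vartheta)$, let
\[
B(\epsilon)=\sup\Big\{d(a,\vartheta):\ \vartheta\in[0,1]^q,\ a\text{ minimizes }\int\ell(\cdot,y)Q(dy)\text{ for some }Q\in\Nb(\vartheta)\Big\}
\]
be the maximum bias of the one-sample M-functional. For every $\delta>0$ there is a $\gamma>0$, determined by the one-sample problem, for which the bound \eqref{tb} applies to $P\{d(\hat a,\vartheta_*)\ge B(\epsilon)+\delta\}$.
\end{corollary}

\begin{example}[Gaussian DPD loss]
For a model density $f_a$, the DPD loss is $\int f_a^{1+\beta}-(1+1/\beta)f_a^\beta(y)$. Take $f_a$ Gaussian with $a=(\mu,\sigma)\in[-R,R]\times[\sigma_0,\sigma_1]$ and $\sigma_0>0$. For $\beta>0$, an affine normalization of this loss satisfies our conditions. The fitted mean and scale functions therefore obey the maximum bias curves of the minimum DPD functional of location and scale over this box. The true scale may vary with $x$. \qed
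\end{example}

\begin{example}[Functionals that are not M-functionals]\label{hist}
Let $\Y=\{1,\dots,k\}$ index classes or bins of the response. Take the DPD loss at $\beta=1$, normalized as $\ell(a,y)=k^{-1}\sum_j(a_j-1\{y=j\})^2$. Then $k\Gamma(a,\vartheta)$ is the squared Euclidean distance from $a$ to $\Nb(\vartheta)$. Thus the network learns, approximately, a member of the correct neighborhood, although it cannot learn $G_x$. Any continuous functional $\Phi$ can be applied to its output afterwards. Taking $d=|\Phi(a)-\vartheta|$ shows that $\Phi$ keeps its one-sample maximum bias. \qed
\end{example}

\begin{example}[Contamination above one half]
In the location model (A1) below, use $k$ outputs $\mu_j\in[-R,R]$ and the loss $\min_j\rho(y-\mu_j)$, where $\rho(r)=1-e^{-\beta|r|}$. Suppose all outputs are at distance at least $t$ from the true location. One of them is the nearest output to at most a fraction $1/k$ of the contamination, and moving it to the true location gives
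\[
\Gamma\ge(1-\epsilon)\{H(t/2)\rho(t/2)-\E\rho(\xi)\}-\epsilon/k .
\]
For any $\epsilon<k/(k+1)$, this is positive for a small $\beta$ and a large $t$ that do not depend on $R$. So one of the $k$ outputs is within $t$ of the truth, outside the set bounded in \eqref{tb}. \qed
\end{example}

\section{Optimal robustness guarantees: Huber's bound}\label{optimal}

Theorem~\ref{transfer} works at a fixed resolution $\gamma$. We now treat one DPD loss at all resolutions simultaneously, in the following model.
\begin{itemize}
\item[(A1)] $F_\mu$ is the law of $\mu+\xi$, where $\xi$ has a bounded, positive, symmetric density $f$ that is non-increasing on $[0,\infty)$. The target $\vartheta_*=\mu_*$ takes values in $[-R,R]$, with $R\ge1$.
\end{itemize}
The density $f$ is unknown and need not have any moments. We take $k=1$ and $\hat\mu=R(2\hat a-1)$. The loss is the DPD loss of the Laplace \emph{working} density $e^{-|r|}/2$, normalized as
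\[
\ell(a,y)=\rho\big(y-R(2a-1)\big),\qquad \rho(r)=1-e^{-\beta|r|},\quad 0<\beta\le1.
\]
Thus we may take $L=2R$. Outliers are counted with their DPD weights, through
\[
\kappa=\frac{\epsilon}{1-\epsilon}\,\sup_x\int e^{-\beta|y-\mu_*(x)|}K_x(dy).
\]
Clearly $H^{-1}(\kappa)\le b(\epsilon)$.

\begin{theorem}\label{opt}
Assume (A1) and fix $\bar\epsilon\in(0,1/2)$. There is a constant $C$, depending only on $f$ and $\bar\epsilon$, with the following property. Let $\epsilon\le\bar\epsilon$ and $\beta,\lambda\le1/C$, and let $g:\X\to[-R,R]$ be any ReLU MLP of width at most $M-C$. Then, with probability at least $1-e^{-\zeta}$,
\[
\Big\|1\wedge\big(|\hat\mu-\mu_*|-(1+C\beta)H^{-1}(\kappa)\big)_+\Big\|_2^2\le\frac C\beta\Big[\big\|1\wedge|g-\mu_*|\big\|_2^2+\|\omega\|_2^2+\frac mn+\frac{\Lambda(g)+\zeta}{\lambda n}\Big].
\]
The bound with $\zeta=0$ holds in expectation.
\end{theorem}

The choice $\beta=\lambda=1/\log n$ is eventually admissible for every $f$ and every $\bar\epsilon$, so that one estimator has all of the following properties. Its bias bound is $(1+o(1))b(\epsilon)$, which is linear in $\epsilon$ near zero and finite up to $\epsilon=1/2$. If the outliers are at distance at least $\log^2n$ from $\mu_*$, then $\kappa\le1/n$, and any proportion of them below one half causes negligible bias. The size of the signal enters only through logarithms.

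To obtain rates, let $\mathcal F$ be a compositional class of \citet{sh}, bounded by $R$. Its members are $h_J\circ\dots\circ h_0$, where each coordinate of $h_j$ depends on at most $t_j$ variables and lies in a fixed H\"older ball of smoothness $\alpha_j$. Put
\[
\varphi_n=\max_jn^{-2\alpha_j^*/(2\alpha_j^*+t_j)},\qquad \alpha_j^*=\alpha_j\prod_{l>j}(1\wedge\alpha_l).
\]
The proof of Theorem~1 of that paper shows that each member of $\mathcal F$ is within $O(\varphi_n^{1/2})$, in the supremum norm, of a ReLU MLP with depth $O(\log n)$, width $O(n\varphi_n)$ and $O(n\varphi_n\log n)$ nonzero weights bounded by one. Under the conditions of its Theorem~3, $\varphi_n$ is a lower bound on the order of the squared $L_2$ risk for clean Gaussian data.

\begin{corollary}\label{rates}
Assume (A1) and $\omega=m=0$. Use the sparse prior with $M=n$ and $\beta=\lambda=1/\log n$. For all large $n$, all designs, all $\epsilon\le\bar\epsilon<1/2$ and all $1\le\nu<\infty$,
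\[
\sup_{\mu_*\in\mathcal F,\ (K_x)}\E\|\hat\mu-\mu_*\|_\nu\le\Big(1+\frac{C}{\log n}\Big)b(\epsilon)+C\big(\varphi_n\log^6n\big)^{1/\max(\nu,2)},
\]
where $C$ depends only on $f$, $\bar\epsilon$, $R$ and $\mathcal F$. If $\mathcal F$ contains the constants $\pm b(\epsilon)$, every estimator has worst-case risk at least $b(\epsilon)$.
\end{corollary}

Whenever the first term dominates, the minimax risk is therefore $(1+o(1))b(\epsilon)$, and the same network attains it for every $\nu$ and every such class. By comparison, an $L_2$ bound of order $\epsilon$ yields only $\epsilon^{2/\nu}$ in $L_\nu$ for $\nu>2$.

\section{Limits of robustness: Lower bounds}\label{lower}

Neither the bias nor the size of the exceptional set in Theorem~\ref{opt} can be substantially reduced. Part (a) below is Huber's two-point argument.

\begin{prop}\label{lb}
Assume (A1), $\epsilon<1/2$ and $\omega=m=0$, and let $\tilde\mu$ be any estimator.
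\begin{itemize}
\item[(a)] If $b(\epsilon)\le R$, then for each $\nu\ge1$ there are a constant $\mu_*=\pm b(\epsilon)$ and a contamination for which $\E\|\tilde\mu-\mu_*\|_\nu\ge b(\epsilon)$.
\item[(b)] For the design $x_i=(i/n,0,\dots,0)$ and any $J\le n$, there are a contamination and a ReLU MLP $\mu_*$, with one hidden layer and $O(J)$ nonzero weights of size $O(nR)$, for which $\E P\{|\tilde\mu-\mu_*|\ge R\}\ge\epsilon J/n$.
\end{itemize}
\end{prop}

We next show that minimization over a fixed architecture, as in the original rRNet, admits no such pointwise guarantee. Consider a loss $V(y-\mu,\sigma)\in[0,1]$ that is even and Lipschitz in the residual, uniformly over a set of scales $\sigma$. For a given $K$ put
\[
\Psi(u,\sigma)=\int V(y-u,\sigma)\{(1-\epsilon)F_0+\epsilon K\}(dy),\qquad \gamma=\inf_{u\le0,\,\sigma}\Psi-\inf_{u,\,\sigma}\Psi .
\]
The condition $\gamma>0$ says only that $K$ biases the one-sample location functional to the right.

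It holds for every $\epsilon>0$, both for $\rho$ and for the normalized Gaussian DPD loss with $\sigma\ge\sigma_0$. To see this, let $K$ be the point mass at $1$. Unimodality gives $\Psi(u,\sigma)\ge\Psi(0,\sigma)$ for $u\le0$, while $\partial_u\Psi(0,\sigma)<0$. For the Gaussian loss $\Psi(0,\cdot)$ attains its minimum, since it approaches its limit at infinity from below.

\begin{theorem}\label{erm}
Let $F_0$ be symmetric and $\gamma>0$. Let $\mathcal M$ be the class of ReLU MLPs of any fixed depth and widths, with unrestricted weights and linear output. For every $A>0$ there are a design $P$, a function $\mu_*\in\mathcal M$ and laws $K_x$ such that every pair $(\mu,\sigma)$ with $\mu\in\mathcal M$ whose population risk is within $\gamma/100$ of the infimum satisfies
\[
P\{|\mu-\mu_*|\ge A\}\ge\gamma/80 .
\]
\end{theorem}

The lost fraction depends on neither $A$ nor the architecture. On the same instance, for $\epsilon<1/2$ and under (A1), Theorem~\ref{opt} with fixed $\beta$ and $\lambda$ bounds the error independently of $A$, outside a fraction $O(\log^2n/n)$ of the inputs. Related failures were shown by \citet{ckmy} for convex losses in linear models, and by \citet{ack} for least squares over two functions.

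\section{Concluding remarks}\label{concl}

For a deep network drawn from a Gibbs distribution, the cost of contamination separates from the cost of learning. The first is the maximum bias of a problem without covariates. The second is the complexity of the clean signal. Results from the classical one-sample theory can therefore be used directly as finite-sample guarantees for networks.

The guarantees are statistical. They concern the law \eqref{gibbs}, as most existing risk bounds for NNs concern global minimizers, and we give no bound on the time needed to sample from it. They also require independence: apart from the $m$ replaced pairs, an outlier may depend on its own input but not on the other observations. Relaxing this requirement, and proving similar guarantees for training over a limited time, are natural next steps.

\appendix
\section{Proofs of the results}\label{pf}

\subsection{Proof of Lemma~\ref{closure}}

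Let $I_N$ denote the integral on the right side for a network of depth $N$. Since $\ell\le1$, we have $I_N\ge e^{-\lambda n}$.

\smallskip\noindent\emph{Step 1: $I_{N+r}\le2I_N$ for all $r\ge1$.} We use the standard coupling for iterated random functions \citep{df}. Apply one random layer to two states $z,z'$, and let $v,v'$ be the two pre-activations of one unit. The pair $(v,v')$ has the same law as $(-v,-v')$, and
\[
|\phi(v)-\phi(v')|^2+|\phi(-v)-\phi(-v')|^2\le|v-v'|^2 .
\]
Under both priors the weights have variance at most $1/\bM$. Hence $\E|\phi(v)-\phi(v')|^2\le\sum_j(z_j-z_j')^2/(2\bM)$, and each layer at least halves the expected squared Euclidean distance. The last $N$ layers of a network of depth $N+r$, started from $0$ in place of $z_r$, form a network of depth $N$ with law $\pi$. At each input the two outputs differ by at most $\sqrt M2^{-N/2}$ in expectation. By (N0),
\[
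I_{N+r}\le I_N+nL\sqrt M\,2^{-N/2}\le I_N+e^{-\lambda n}\le2I_N .
\]

\noindent\emph{Step 2: $T$ is computed by capped layers.} We may take the last $M-k$ columns of the first matrix of $T$ to be zero. Choose $A=2^j\in[2\bM W,4\bM W)$, and replace the $l$th layer of $T$ by $(W_l/A,U_l/A^l,b_l/A^l)$. All pre-activations are now at most $1/2$, so the cap is inactive, and the final state is the original one divided by $A^D$. Append $jD$ layers that apply $v\mapsto\phi(2v)$ to the first $k$ coordinates. The resulting $r=(j+1)D$ capped layers compute $T$ exactly. They have at most $S+kr$ nonzero weights. Each row has absolute sum at most $2$, and each layer has sum of squares at most $4k$.

\smallskip\noindent\emph{Step 3: prior mass.} Let $\mathcal E$ be the event that the last $r$ layers of a network of depth $N+r$ are entrywise within $\delta=2^{-r}/(\bM nL)$ of these layers. On $\mathcal E$, the maximum error in the state after $l$ of them satisfies $e_0=0$ and $e_l\le2e_{l-1}+\bM\delta$. So the output is within $1/(nL)$ of $T(x,a_\theta(x))$, where $\theta$ denotes the first $N$ layers. Since $\theta$ is independent of $\mathcal E$, the left side of the lemma is at most
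\[
e\,I_{N+r}/\Pr(\mathcal E)\le2e\,I_N/\Pr(\mathcal E).
\]
Under the dense prior, a weight is within $\delta$ of $w$ with probability at least $\delta e^{-\bM w^2-1}$. Thus
\[
-\log\Pr(\mathcal E)\le r\bM^2\{1+\log(1/\delta)\}+4kr\bM .
\]
Under the sparse prior, the zero weights are all exactly zero with probability at least $e^{-2r}$, and each other weight is within $\delta$ of its target with probability at least $\delta/(200\bM^2)$. Thus
\[
-\log\Pr(\mathcal E)\le2r+(S+kr)\log(200\bM^2/\delta).
\]
Both $r$ and $\log(1/\delta)$ are $O(D\log(2n\bM WL))$, and the lemma follows. \qed

\subsection{Proof of Theorem~\ref{key}}

Let $Z=(Z_1,\dots,Z_n)$ be the sample before the $m$ replacements. Let $w_\theta(Z)$ and $\tilde w_\theta(Z)$ be the Gibbs densities, with respect to $\pi$, for the losses $\ell_\theta$ and $\tilde\ell_\theta$. The replacements change each total loss by at most $m$, so the density of $\hat\theta$ is at most $e^{2\lambda m}w_\theta(Z)$. By (i),
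\begin{equation}\label{dom}
w_\theta(Z)\le e^\Lambda\,\tilde w_\theta(Z)\prod_{i=1}^ne^{-\lambda\Delta_\theta(Z_i)} .
\end{equation}
Fix $\theta$. We have
\[
1/\tilde w_\theta(Z)=\int\exp\Big\{\lambda\sum_i(\tilde\ell_\theta-\tilde\ell_{\theta'})(Z_i)\Big\}\pi(d\theta').
\]
By (ii), changing one $Z_i$ therefore changes $\tilde w_\theta$ by a factor of at most $e^{2\lambda\tau}$.

We remove the factors in \eqref{dom} one at a time, in the spirit of \citet{snj}. Let $\E_j$ integrate over $Z_j$ alone, and put $v=\tilde w_\theta/\E_j\tilde w_\theta$ and $\Delta=\Delta_\theta(Z_j)$. Then $\E_jv=1$ and $|v-1|\le e^{2\lambda\tau}-1\le4\lambda\tau$. Since $|\lambda\Delta|\le1/2$,
\[
\E_j[ve^{-\lambda\Delta}]=\E e^{-\lambda\Delta}+\E_j[(v-1)(e^{-\lambda\Delta}-1)]\le1-\lambda c_j\le e^{-\lambda c_j},
\]
where $c_j=\E[\Delta-\lambda\Delta^2-8\lambda\tau|\Delta|]$ is nonrandom. By independence,
\[
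\E\Big[\tilde w_\theta\prod_{i\le j}e^{-\lambda\Delta_\theta(Z_i)}\Big]\le e^{-\lambda c_j}\,\E\Big[\tilde w_\theta\prod_{i<j}e^{-\lambda\Delta_\theta(Z_i)}\Big].
\]
As $\sum_jc_j=n\mathcal R(\theta)$, iteration and \eqref{dom} give $e^{\lambda n\mathcal R(\theta)}\E w_\theta\le e^\Lambda\E\tilde w_\theta$. Integrating over $\pi$ and using $\int\tilde w_\theta\,\pi(d\theta)=1$ proves the exponential bound. The other claims follow from the inequalities of Markov and Jensen. \qed

\subsection{Proofs of Theorem~\ref{transfer} and Corollary~\ref{maxbias}}

The function $\Gamma$ is $L$-Lipschitz in $a$ and $2L$-Lipschitz in $\vartheta$. Put $h=\gamma/(20L)$.

\smallskip\noindent\emph{Step 1: a randomized correction.} For $j=1,\dots,n$, partition $\mathbb R^{k+q}$ into half-open cubes of side $h$ with vertices in $(jh/n)\mathbf 1+h\mathbb Z^{k+q}$. Call a cube $c$ \emph{active} if it contains a point $(a_c,\vartheta_c)\in[0,1]^{k+q}$ with $\Gamma(a_c,\vartheta_c)>3\gamma/4$. This inequality persists when $a'$ is restricted to a sufficiently fine finite net. As $Q$ ranges over $\Nb(\vartheta_c)$, the vectors $(\int\{\ell(a_c,y)-\ell(a',y)\}dQ)_{a'}$ then form a convex set that misses the open orthant where all coordinates are below $3\gamma/4$. Separating the two sets gives a probability vector $w_c$ on the net with
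\begin{equation}\label{sep}
\int\Big\{\ell(a_c,y)-\sum_{a'}w_c(a')\ell(a',y)\Big\}Q(dy)\ge3\gamma/4\qquad\text{for all }Q\in\Nb(\vartheta_c).
\end{equation}
Draw $j$ uniformly, and draw $a'_c\sim w_c$ for each active cube of the $j$th partition. Let $T(x,a)=a_c'$ if $(a,g(x))$ lies in an active cube $c$, and $T(x,a)=a$ otherwise. Let $\tilde\ell_\theta(x,y)$ be the mean of $\ell(T(x,a_\theta(x)),y)$ over these draws. Condition (ii) of Theorem~\ref{key} holds with $\tau=1$.

\smallskip\noindent\emph{Step 2: condition (i).} With $v=(a,g(x))$ and sums taken over active cubes, put
\[
\chi_c=\Big(1-\frac{2n}{h}\,\mathrm{dist}_{\ell_1}(v,c)\Big)_+,\qquad T'(x,a)=\phi\Big\{\Big(a-\sum_c\chi_c\mathbf 1\Big)_++\sum_c\chi_ca_c'\Big\}.
\]
The $\ell_1$ distance to a cube is a sum of $2(k+q)$ ReLUs. Hence $T'$ is a post-processor: it computes $g$ while $k$ units carry $a$, and then uses four layers of width at most $C$ with weights at most $Cn$. In particular $\Lambda(T')\le C\Lambda(g)$.

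We have $T'=T$ unless a coordinate of $v$ is closer than $h/(2n)$ to $jh/n+h\mathbb Z$. For a given $v$ this happens for at most $k+q$ values of $j$. By Jensen's inequality,
\[
e^{-\lambda\sum_i\tilde\ell_\theta(x_i,y_i)}\le e^{k+q}\,\E_{T'}\,e^{-\lambda\sum_i\ell(T'(x_i,a_\theta(x_i)),\,y_i)} .
\]
Lemma~\ref{closure} now gives (i) with $\Lambda=C\Lambda(g)$.

\smallskip\noindent\emph{Step 3: the gain.} Call $x$ \emph{good} if $|g(x)-\vartheta_*(x)|\le h$ and $\omega(x)\le\gamma/8$. Put $a=a_\theta(x)$, and let $\alpha$ be the fraction of partitions in which $(a,g(x))$ lies in an active cube. Then $|\Delta_\theta(x,\cdot)|\le\alpha$. If $x$ is good and $c$ is such a cube, then $|a-a_c|\le h$ and $|\vartheta_*(x)-\vartheta_c|\le2h$. So \eqref{sep}, with $Q=(1-\epsilon)F_{\vartheta_c}+\epsilon K_x$, gives
\[
\int\Delta_\theta\,dG_x\ge\alpha\,(3\gamma/4-5Lh-\gamma/4)=\alpha\gamma/4 .
\]
Therefore $\mathcal R_x\ge\alpha(\gamma/4-9\lambda)\ge\alpha\gamma/8$. If in addition $\Gamma(a,\vartheta_*(x))>\gamma$, then $\Gamma(a,g(x))>\gamma-2Lh>3\gamma/4$, and so $\alpha=1$. At all other inputs $\mathcal R_x\ge-9/8$. Consequently
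\[
\mathcal R(\theta)\ge\frac\gamma8P\{\Gamma(a_\theta,\vartheta_*)>\gamma\}-2P\{x\text{ is not good}\},
\]
and Theorem~\ref{key} yields \eqref{tb}.

In the setting of the corollary, the infimum defining $\Gamma$ is attained, by weak compactness and lower semicontinuity in $K$. So the continuous function $\Gamma$ is positive on the compact set $\{d\ge B(\epsilon)+\delta\}$. Take $\gamma$ below its minimum there. \qed

\subsection{Proof of Theorem~\ref{opt}}

Put $\bar\kappa=\bar\epsilon/(1-\bar\epsilon)$ and $\eta=(1-\bar\kappa)/8$. Choose $U_1\ge2H^{-1}(\bar\kappa)$ with $H(U_1)\ge1-\eta$, and set
\[
U=U_1/\eta,\quad h_0=2f(U),\quad h_1=2f(0),\quad C_1=(6+2Uh_1)/h_0,\quad c=\eta\wedge(h_0/8).
\]
These depend only on $f$ and $\bar\epsilon$. Assume $\beta\le1\wedge C_1^{-1}$ and $\lambda\le c/2\le1/16$. Let $b=H^{-1}(\kappa)$ and $t=(1+C_1\beta)b$. Then $\beta U\le1/2$, $\beta\le h_0/6$, $t\le2b\le U_1$ and $\beta U_1\le\eta/2$. For real $u$ write
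\[
s=\rho\big((|u|-t)_+\big),\qquad d=1\wedge(|u|-t)_+,\qquad\text{so that}\quad \beta d/2\le s\le d .
\]
We shall use the inequality $|\rho(v)-\rho(v')|\le\rho(v-v')$.

\smallskip\noindent\emph{Step 1: a one-sample inequality.} Let $K$ be a measure of mass at most one with $\epsilon\int e^{-\beta|y|}dK\le(1-\epsilon)\kappa$. Put $Q=(1-\epsilon)F_0+\epsilon K$ and $\Psi(u)=\int\rho(u-y)Q(dy)$. We claim that
\begin{equation}\label{margin}
\Psi(u)-\Psi([u]_t)\ge s\,(cd+\beta t),
\end{equation}
where $[u]_t$ is the projection of $u$ onto $[-t,t]$. By reflection it suffices to consider $u>t$.

Let $r(u)=\E\rho(u-\xi)$. For $v\ne0$ we have $\rho'(v)/\beta=\mathrm{sign}(v)-\mathrm{sign}(v)\rho(v)$, and the subtracted function is odd and $\beta$-Lipschitz. By the symmetry of $\xi$,
\[
r'(v)\ge\beta\{H(v)-\beta v\},\qquad v\ge0 .
\]
In particular $r$ is non-decreasing on $[0,U]$.

Suppose first that $u\le U$. For $v\in[t,U]$ we have $|\rho'(v-y)|\le\beta(1+2\beta U)e^{-\beta|y|}$ and $H(v)-\kappa\ge h_0(v-b)$. Also $\kappa\le h_1b$. For almost every such $v$, therefore,
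\begin{align*}
\Psi'(v)&\ge\beta(1-\epsilon)\{h_0(v-b)-\beta v-2\beta Uh_1b\}\\
&=\beta(1-\epsilon)\{(h_0-\beta)(v-t)+6\beta b-\beta t\}\ \ge\ \beta\{h_0(v-t)/4+\beta t\}.
\end{align*}
Integrating over $[t,u]$ and using $s\le\beta(u-t)$ gives \eqref{margin}.

Now let $u>U$. For $|y|\le U_1$,
\[
\rho(u-y)-\rho(U_1-y)=e^{-\beta(U_1-y)}\rho(u-U_1)\ge(1-\eta)\rho(u-U_1),
\]
and for other $y$ the left side is at least $-\rho(u-U_1)$. Concavity gives $\rho(u-U_1)\ge(1-U_1/u)s\ge(1-\eta)s$. Hence
\[
r(u)-r(t)\ge r(u)-r(U_1)\ge(1-3\eta)\rho(u-U_1)\ge(1-4\eta)s .
\]
The contamination contributes at least $-\epsilon s$. So $\Psi(u)-\Psi(t)\ge(1-\epsilon)(1-4\eta-\bar\kappa)s\ge2\eta s$. Since $cd+\beta t\le3\eta/2$, this proves \eqref{margin}.

\smallskip\noindent\emph{Step 2: the correction.} With $\mu=R(2a-1)$, replace $\mu$ by
\[
g+[\mu-g]_t=\mu-(\mu-g-t)_++(g-\mu-t)_+\in[-R,R].
\]
Mapped back to $[0,1]$, this is a post-processor $T$ with $\Lambda(T)\le C\Lambda(g)$. Let $\tilde\ell_\theta$ be the resulting loss. Lemma~\ref{closure} gives condition (i) of Theorem~\ref{key} with $\Lambda=C\Lambda(g)$. Any two corrected networks differ by at most $2t$, so condition (ii) holds with $\tau=2\beta t\le1$.

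\smallskip\noindent\emph{Step 3: the gain.} Fix $x$ and $\theta$, and put $u=R(2a_\theta(x)-1)-g(x)$ and $\delta=|g(x)-\mu_*(x)|$. Let $K$ be $e^{-\beta\delta}$ times the law of $Y-g(x)$ under $K_x$. By the triangle inequality, $K$ is admissible in Step~1. Unimodality gives $\int|f(y+\delta)-f(y)|dy=2H(\delta/2)\le2\wedge h_1\delta$. So the law of $Y-g(x)$ under $G_x$ differs from $Q$ by a signed measure of total variation norm at most
\[
\omega_1(x)=2\omega(x)+(h_1+3)(1\wedge\delta).
\]
Since $|\Delta_\theta(x,\cdot)|\le s$, \eqref{margin} gives $\int\Delta_\theta\,dG_x\ge s(cd+\beta t-\omega_1)$. Moreover $\lambda\Delta_\theta^2\le csd/2$ and $8\lambda\tau|\Delta_\theta|\le s\beta t$. Therefore
\[
\mathcal R_x(\theta)\ge s\Big(\frac{cd}2-\omega_1\Big)\ge\frac{csd}{4}-d\Big(\omega_1-\frac{cd}4\Big)_+\ge\frac{c\beta d^2}{8}-\frac{\omega_1^2}{c}.
\]
Integrating over $P$ and applying Theorem~\ref{key}, we get, for $\theta=\hat\theta$,
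\[
\|d\|_2^2\le\frac{8}{c\beta}\Big[\frac{\|\omega_1\|_2^2}{c}+\frac{C\Lambda(g)+\zeta}{\lambda n}+\frac{2m}n\Big]
\]
with probability at least $1-e^{-\zeta}$, and in expectation with $\zeta=0$. Finally, $1\wedge(|\hat\mu-\mu_*|-t)_+\le d+1\wedge|g-\mu_*|$. \qed

\subsection{Proofs of Corollary~\ref{rates} and Proposition~\ref{lb}}

Let $g$ be the approximating network of \citet{sh}, clipped to $[-R,R]$ by one more layer. Its width is $o(n)$, and $\Lambda(g)=O(n\varphi_n\log^4n)$. Put $t=(1+C/\log n)b(\epsilon)$ and $d_*=1\wedge(|\hat\mu-\mu_*|-t)_+$. Theorem~\ref{opt} gives $\E\|d_*\|_2^2=O(\varphi_n\log^6n)$. Now $|\hat\mu-\mu_*|\le t+2Rd_*$ and $\|d_*\|_\nu\le\|d_*\|_2^{2/\max(\nu,2)}$, so Jensen's inequality gives the upper bound. The lower bound is Part (a) of the proposition.

\smallskip\noindent Part (a): With $b=b(\epsilon)$, the function $(1-\epsilon)\max\{f(y-b),f(y+b)\}$ integrates to $(1-\epsilon)(1+H(b))=1$. It is the density of a law in both $\Nb(b)$ and $\Nb(-b)$. Use this law at every input, and note that $\|\tilde\mu-b\|_\nu+\|\tilde\mu+b\|_\nu\ge2b$.

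\smallskip\noindent Part (b): Let $\mu_*$ interpolate linearly the values $\mu_*(x_i)=s_iR$ for $i\le J$ and $\mu_*(x_i)=0$ for $i>J$, with independent uniform signs $s_i$. It is a network of the stated size. At $x_i$, $i\le J$, contaminate by $F_{-s_iR}$. Only $Y_i$ carries information about $s_i$, and both of its possible laws dominate $\epsilon(F_R+F_{-R})$. So every guess of $s_i$ is wrong with probability at least $\epsilon$, and a wrong sign of $\tilde\mu(x_i)$ means an error of at least $R$. Summing over $i\le J$ and fixing the worst signs proves the claim. \qed

\subsection{Proof of Theorem~\ref{erm}}

We place the design on the first coordinate axis and regard members of $\mathcal M$ as functions on $\mathbb R$. They are continuous and piecewise linear with a bounded number of pieces. The largest number $J$ of sign changes of such a function is therefore finite, and $J\ge1$. The class is invariant under scalar multiplication and affine changes of the input.

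Let $\Psi_*=\inf\Psi$, and choose $(u_0,\sigma')$ with $\Psi(u_0,\sigma')\le\Psi_*+\gamma/100$. Then $u_0>0$. By rescaling and the intermediate value theorem, there are $\psi\in\mathcal M$ and $0<v_0<\dots<v_J<1$ with $\psi(v_j)=(-1)^ju_0$. Let $v_*\in(v_0,v_1)$ be a zero of $\psi$, and put $\mu_*=(A/u_0)\psi$.

The design has two parts. The \emph{light} points $v_1,\dots,v_J$ share mass $\alpha=\gamma/20$ equally. They are uncontaminated and are assigned the signs $(-1)^j$. The \emph{heavy} points $w_j=v_*+\delta v_j$, $0\le j\le J$, share the remaining mass equally and are assigned the signs $s_j=(-1)^{J-j}$. At $w_j$, let $s_j(Y-\mu_*(w_j))$ have law $(1-\epsilon)F_0+\epsilon K$; this is permitted because $F_0$ is symmetric. Choose $\delta>0$ so small that $w_J<v_1$, and that shifting a residual by $\mu_*(w_j)$ changes $V$ by at most $\gamma/100$. The assigned signs then alternate along all $2J+1$ points.

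The function $(-1)^J\psi((\cdot-v_*)/\delta)\in\mathcal M$ equals $s_ju_0$ at $w_j$. With the scale $\sigma'$, its risk is at most $(1-\alpha)(\Psi_*+0.02\gamma)+\alpha$. Call a point \emph{wrong} for $\mu$ if $\mu$ does not have the assigned strict sign there. If a fraction $\varrho$ of the heavy points is wrong, the risk of $(\mu,\sigma)$ is at least $(1-\alpha)(\Psi_*+0.99\gamma\varrho)$. For a pair as in the theorem, this gives $0.99\varrho\le0.02+0.06/0.95$. Hence $\varrho<1/8$, and fewer than $(J+1)/8\le J/4$ heavy points are wrong.

The assigned signs change $2J$ times, deleting a point removes at most two changes, and $\mu$ changes sign at most $J$ times. So at least $J/2$ points are wrong, and at least $J/4$ of them are light. These have mass at least $\alpha/4=\gamma/80$, and $|\mu-\mu_*|\ge A$ at each of them. \qed

\begin{thebibliography}{99}\small
\bibitem[Amortila et al.(2024)]{ack} P. Amortila, T. Cao and A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216, 2024.
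\bibitem[Appel and Kosoy(2025)]{ak} A. Appel and V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.
\bibitem[Basu et al.(1998)]{bhhj} A. Basu, I. R. Harris, N. L. Hjort and M. C. Jones. Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika}, 85, 1998.
\bibitem[B{\l}asiok et al.(2023)]{bghkn} J. B{\l}asiok, P. Gopalan, L. Hu, A. T. Kalai and P. Nakkiran. Loss minimization yields multicalibration for large neural networks. arXiv:2304.09424, 2023.
\bibitem[Chen(2023)]{chen} J. Chen. Robust nonparametric regression based on deep ReLU neural networks. arXiv:2310.20294, 2023.
\bibitem[Chen et al.(2020)]{ckmy} S. Chen, F. Koehler, A. Moitra and M. Yau. Online and distribution-free robustness: regression and contextual bandits with Huber contamination. arXiv:2010.04157, 2020.
\bibitem[Diaconis and Freedman(1999)]{df} P. Diaconis and D. Freedman. Iterated random functions. \emph{SIAM Review}, 41, 1999.
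\bibitem[Ding et al.(2025)]{dlx} Y. Ding, R. Li and L. Xue. New empirical process tools and their applications to robust deep ReLU networks and phase transitions for nonparametric regression. arXiv:2511.15841, 2025.
\bibitem[Du et al.(2018)]{du} S. S. Du, Y. Wang, S. Balakrishnan, P. Ravikumar and A. Singh. Robust nonparametric regression under Huber's $\epsilon$-contamination model. arXiv:1805.10406, 2018.
\bibitem[Dwork et al.(2015)]{dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.
\bibitem[Fan et al.(2024)]{fgz} J. Fan, Y. Gu and W.-X. Zhou. How do noise tails impact on deep ReLU networks? \emph{Annals of Statistics}, 52, 2024.
\bibitem[Gao(2020)]{gao} C. Gao. Robust regression via multivariate regression depth. \emph{Bernoulli}, 26, 2020.
\bibitem[Ghosh and Basu(2016)]{gb} A. Ghosh and A. Basu. Robust Bayes estimation using the density power divergence. \emph{Annals of the Institute of Statistical Mathematics}, 68, 2016.
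\bibitem[Ghosh and Jana(2026)]{gj} A. Ghosh and S. Jana. Provably robust learning of regression neural networks using $\beta$-divergences. arXiv:2602.08933, 2026.
\bibitem[Huber(1964)]{huber} P. J. Huber. Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics}, 35, 1964.
\bibitem[Jewson et al.(2023)]{jgh} J. Jewson, S. Ghalebikesabi and C. Holmes. Differentially private statistical inference through $\beta$-divergence one posterior sampling. arXiv:2307.05194, 2023.
\bibitem[Li and Neykov(2026)]{ln} Y. Li and M. Neykov. Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744, 2026.
\bibitem[McSherry and Talwar(2007)]{mt} F. McSherry and K. Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem[Schmidt-Hieber(2020)]{sh} J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Annals of Statistics}, 48, 2020.
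\bibitem[Shen et al.(2021)]{shen} G. Shen, Y. Jiao, Y. Lin and J. Huang. Robust nonparametric regression with deep neural networks. arXiv:2107.10343, 2021.
\bibitem[Steffen and Trabs(2022)]{st} M. F. Steffen and M. Trabs. A PAC-Bayes oracle inequality for sparse neural networks. arXiv:2204.12392, 2022.
\bibitem[Steinke et al.(2023)]{snj} T. Steinke, M. Nasr and M. Jagielski. Privacy auditing with one (1) training run. \emph{NeurIPS}, 2023.
\bibitem[Zhang(2006)]{zhang} T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Transactions on Information Theory}, 52, 2006.
\end{thebibliography}

\end{document}
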